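\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,enumerate}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Beyond the Bias-Variance Trade-off of Clipping:\\ Infinite-Mean Stochastic Optimization with\\ Oracle Complexity Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipped stochastic gradient methods converge under noise of any tail index $\alpha\in(0,2)$, including noise with an infinite mean, when the tails are nearly symmetric. For convex problems in $\R^n$ the known oracle complexity is $(\sqrt n/\epsilon)^{(\alpha+2)/\alpha}$, so heavier tails cost a higher power of the dimension. We study whether this cost is necessary when near symmetry holds in every direction. For $\alpha\le1$ we prove that no fixed clipping rule has a better bias-variance trade-off. Nevertheless, the minimax oracle complexity is $n\epsilon^{-(\alpha+2)/\alpha}$, up to logarithmic factors, and we attain it in polynomial time for every $\alpha\ge2/3$, which includes Cauchy tails. The reason is that the bias of clipping is essentially a sparse combination of stochastic gradients, which can be learned and removed. For $1/2<\alpha<2/3$ our method needs $\tO(n\epsilon^{-2\alpha/(2\alpha-1)})$ calls. A lower bound against low-degree polynomials matches this exponent and becomes superlinear in $n$ for $\alpha\le1/2$. This is evidence that sufficiently heavy tails alone create a statistical-computational gap in convex optimization.
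\end{abstract}

\section{Introduction}

Stochastic first-order methods (SFOMs) are used mainly on problems with many variables, so the dependence of their guarantees on the dimension matters as much as the dependence on the accuracy. We study this dependence for the problem
\begin{equation}\label{pb}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
where $h$ is proper, closed and convex, and $f$ is continuously differentiable and accessible only through stochastic gradients $G(x;\xi)$.

For convex $f$, $\cO(\epsilon^{-2})$ oracle calls give accuracy $\epsilon$ under bounded variance \cite{lan}. With a finite moment of order $\alpha\in(1,2)$, clipped methods need $\tO(\epsilon^{-\alpha/(\alpha-1)})$ calls \cite{sadiev}; see \cite{zhang} for the strongly convex and nonconvex cases. These bounds diverge as $\alpha\to1$. He \cite{he} crossed this barrier by assuming that each coordinate of the noise has nearly symmetric tails. Clipping the coordinates at level $\tau$ then gives bias $\cO(\sqrt n\,\tau^{-\alpha})$ and variance $\cO(n\tau^{2-\alpha})$. Balancing the two yields the complexity
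\begin{equation}\label{he-rate}
\cO\big(n^{q/2}\epsilon^{-q}\big),\qquad q:=\frac{\alpha+2}{\alpha}.
\end{equation}
The dimension factor is $n$ for bounded variance, $n^{3/2}$ for $\alpha=1$, and $n^2$ for $\alpha=2/3$.

A similar factor appears when a heavy-tailed mean is estimated coordinate by coordinate. There it can be removed: if the moment of order $\alpha>1$ is bounded in every direction, a polynomial-time estimator needs only $\cO(n\epsilon^{-\alpha/(\alpha-1)})$ samples \cite{ctbj}. That analysis bounds the truncation bias through a moment of order greater than one. Without a mean, the gradient is visible only through clipped averages along individual directions, and these are not linear in the direction. We therefore ask:
\begin{center}
\textit{Can SFOMs handle infinite-mean noise at a cost that is linear in the dimension?}
\end{center}

We impose tail and symmetry conditions of the type used in \cite{he} in every direction, so that they do not depend on a choice of basis. The answer is then yes for every $\alpha$ if computation is free. For polynomial-time methods our bounds change at $\alpha=2/3$ and $\alpha=1/2$, as Table~\ref{tab} shows.

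\begin{table}[h]
\centering\small
\caption{Oracle Complexity for Convex Problems, up to Logarithmic Factors ($q=1+2/\alpha$)}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
&$2/3\le\alpha<2$&$1/2<\alpha<2/3$&$0<\alpha\le1/2$\\\hline
clipping \cite{he}&$n^{q/2}\epsilon^{-q}$&$n^{q/2}\epsilon^{-q}$&$n^{q/2}\epsilon^{-q}$\\
minimax (Theorems \ref{thm:opt}, \ref{thm:info})&$n\epsilon^{-q}$&$n\epsilon^{-q}$&$n\epsilon^{-q}$\\
polynomial time (Theorem \ref{thm:opt})&$n\epsilon^{-q}$&$n\epsilon^{-2\alpha/(2\alpha-1)}$&$n^{q/2-1}\epsilon^{-q}$\\
low-degree barrier (Remark \ref{rem:ld})&no gap&$n^{1-o(1)}\epsilon^{-2\alpha/(2\alpha-1)}$&$n^{\lfloor1/\alpha\rfloor/2+1/4-o(1)}$\\\hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For $\alpha\le1$ we show that \eqref{he-rate} is the best bias-variance trade-off of any fixed transformation of one stochastic gradient, even under our assumption. The stronger assumption alone therefore does not improve the rate.
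\item We show that the bias of clipping is, up to a dimension-free error, a combination of stochastic gradients with small total weight. This leads to a polynomial-time gradient estimator. For $\alpha\ge2/3$ the resulting SFOM is minimax optimal, up to logarithmic factors, for convex and strongly convex problems. It gives the same saving in the dimension for nonconvex problems.
\item For $\alpha<2/3$ we construct linear objectives on which the minimax rate would solve a testing problem that polynomials of degree $n^{\Omega(1)}$ cannot solve.
\end{itemize}

Other works obtain strong guarantees from exact symmetry \cite{jakovetic,nst,vukovic} or from structured mixtures with a symmetric part \cite{puchkin}. Our difficulty comes from the small asymmetric part of the noise, which may point in an unknown direction. We use several known tools: Gaussian averaging over directions \cite{cg}, recursive halving of the dimension \cite{lrv}, soft thresholding and its analysis for general dictionaries \cite{dj,btr}, Maurey's sampling argument \cite{pisier}, and multilevel debiasing \cite{bg,asi}. The low-degree bound uses the hidden-direction and moment-matching scheme of \cite{dks}. To our knowledge, the new ingredients are the sparse representation of the bias, its removal across clipping levels, and the multiscale hard instance.

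Section~\ref{sec:not} states the model. Section~\ref{sec:bv} studies clipping and constructs the estimator. Section~\ref{sec:cx} gives the complexity bounds, and Section~\ref{sec:pf} contains the proofs.

\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\B$ for the closed unit ball of $\R^n$, and $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$. Positive constants $c,C$ depend only on $\alpha$, unless stated otherwise, and may change between occurrences. When a batch size $m$ is given, we put $\ell=\log_2(2m)$, and $a\lesssim b$ means $a\le C\ell^Cb$. The notation $\tO(\cdot)$ hides powers of $\log(2n/\epsilon)$. Running times count real arithmetic operations and proximal steps, with eigendecomposition and convex quadratic programming regarded as polynomial-time operations. We often use
\begin{equation}\label{elem}
\min\{2,t^2\}\le2|t|^\gamma\qquad\forall t\in\R,\ \gamma\in(0,2].
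\end{equation}

\begin{definition}\label{def:class}
For $\alpha\in(0,2)$, the law of a random vector $G\in\R^n$ belongs to $\cP_\alpha$, with center $g\in\B$, if for all $\omega\in\R^n$,
\begin{subequations}
\begin{align}
\E[1-\cos(\omega^TG)]&\le2\|\omega\|^\alpha,\label{tail}\\
\big|\E[\sin(\omega^TG)]-\omega^Tg\big|&\le2\|\omega\|^{1+\alpha}.\label{sym}
\end{align}
\end{subequations}
\end{definition}

The center is unique. The class is closed under orthogonal maps and mixtures, which act on centers as they act on means. By \eqref{elem}, it contains the point mass at any $x\in\B$, with center $x$. Both conditions are automatic when $\|\omega\|\ge1$, so $\cP_{\alpha'}\subseteq\cP_\alpha$ for $\alpha'\ge\alpha$.

\begin{assumption}\label{asp}
\begin{enumerate}[(a)]
\item The proximal map of $h$ is available, and $\mathrm{dom}\,h$ has finite diameter $D_h$.
\item Each oracle call uses an independent $\xi$. For a known $\alpha\in(0,2)$ and every $x\in\mathrm{dom}\,h$, the law of $G(x;\xi)$ belongs to $\cP_\alpha$ with center $\nabla f(x)$.
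\end{enumerate}
\end{assumption}

The next proposition relates Definition~\ref{def:class} to tail probabilities. It is proved in Section~\ref{pf:not}.

\begin{proposition}\label{prop:tails}
Let $\alpha\in(0,2)$ and $\|g\|\le U$. Suppose that for every unit vector $v$, the variable $\zeta=v^T(G-g)$ satisfies $\lim_{\tau\to\infty}\E[\zeta\mathbf 1_{\{|\zeta|\le\tau\}}]=0$ and
\[
\PP(|\zeta|>\tau)\le\Lambda\tau^{-\alpha},\qquad|\PP(\zeta>\tau)-\PP(\zeta<-\tau)|\le\Lambda\tau^{-1-\alpha}\qquad\forall\tau\ge\tau_0.
\]
Then the law of $G/\kappa$ belongs to $\cP_\alpha$ with center $g/\kappa$, for some $\kappa$ depending only on $(\alpha,\Lambda,\tau_0,U)$.
\end{proposition}

\begin{remark}
Assumptions 1(c) and 2 of \cite{he} imply these hypotheses for the coordinate vectors $v$. If they hold in every orthonormal basis with common constants, Assumption~\ref{asp}(b) follows after a dimension-free rescaling of $F$. Asking for all directions is a real restriction. The standard multivariate Cauchy law satisfies it with absolute constants, whereas independent Cauchy coordinates need constants that grow with $n$. We do not require a density, and the noise law may depend on $x$. Our lower bounds refer to the class $\cP_\alpha$.
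\end{remark}

As in \cite{he}, a random point $x$ is an \emph{$\epsilon$-stochastic optimal solution} if $\E[F(x)-F^*]\le\epsilon$, where $F^*=\min F$. It is an \emph{$\epsilon$-stochastic stationary point} if $\E[\mathrm{dist}^2(0,\partial F(x))]\le\epsilon^2$.

\section{Beyond the Bias-Variance Trade-off for Clipping}\label{sec:bv}

In this section we estimate the center of one law in $\cP_\alpha$ from independent samples. The proofs are in Section~\ref{pf:bv}.

A clipping rule replaces $G$ by $\Phi(G)$ for a fixed map $\Phi$. With bias $\epsilon$ and mean squared error $V$, the bias-variance analysis gives the complexity $\cO(V/\epsilon^2)$ for convex problems. Our first theorem shows that no choice of $\Phi$ improves \eqref{he-rate} in this way.

\begin{theorem}[fixed clipping rules]\label{thm:fixed}
Let $\alpha\in(0,1]$, $n\ge2$ and $0<\epsilon\le c$. If $\alpha=1$, suppose also that $\epsilon\ln(n/\epsilon)\le c$. If a Borel map $\Phi:\R^n\to\R^n$ satisfies $\|\E[\Phi(G)]-g\|\le\epsilon$ and $\E\|\Phi(G)-g\|^2\le V$ for every law in $\cP_\alpha$, then
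\[
V/\epsilon^2\ge c\,n^{q/2}\epsilon^{-q}.
\]
\end{theorem}

To do better we use the form of the bias as well as its norm. We clip smoothly, replacing $G$ by $Gw_A(G)$, where $w_A(y)=\exp(-y^TAy/2)$ and $A\succeq0$. For example, $A=I/(ns^2)$ suppresses samples with norm much larger than $s\sqrt n$.

\begin{theorem}[the bias is sparse]\label{thm:sparse}
Let the law of $G$ belong to $\cP_\alpha$ with center $g$, and let $A\succ0$ satisfy $\tr A\le s^{-2}$. Then there are $b\in\R^n$ and a Borel function $u:\R^n\to\R$ such that
\[
\E[Gw_A(G)]-g=b+\E[Gu(G)],\qquad\|b\|\le Cs^{-\alpha},\quad|u|\le Cw_A,\quad\E|u(G)|\le Cs^{-1-\alpha}.
\]
\end{theorem}

The term $b$ is as small as the bias in one dimension. The term $\E[Gu(G)]$ can be much longer, but it is a combination of possible samples whose coefficients have small $\ell_1$-norm. We can therefore estimate it by soft thresholding, with an independent batch of samples as the dictionary. Algorithm~\ref{alg} does this for the difference between each pair of successive clipping levels. Its first step adapts $A$ so that the clipped samples have small variance in every direction.

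\begin{algorithm}[h]
\caption{Multiscale clipping with bias removal}\label{alg}
\textbf{Input:} batch size $m$ and a sufficiently large constant $C_0$. All batches are independent.

Let $S=2^J$, $J\ge0$, be the largest power of two with $C_0\ell nS^\alpha\le m$ and $S^{2+\alpha}\le nm$. If there is none, return $0$. Put $s_j=2^j$, $n_k=\lfloor n/2^k\rfloor$ and $\bar k=\lfloor\log_2n\rfloor$.
\begin{enumerate}
\item \emph{Clipping matrices.} Draw batches $(X_{k,i})_{i\le m}$ for $0\le k\le\bar k$. For each $0\le j\le J$, start from $V_0=\R^n$. For $k=0,\dots,\bar k$, let $P_k$ be the orthogonal projector onto $V_k$, form
\[
\widehat M_k=\frac1m\sum_{i=1}^m(P_kX_{k,i})(P_kX_{k,i})^T\exp\Big(-\frac{\|P_kX_{k,i}\|^2}{2n_ks_j^2}\Big),
\]
and let $V_{k+1}\subset V_k$ be spanned by its top $n_{k+1}$ eigenvectors. Set $A_j=\sum_{k=0}^{\bar k}P_k/(n_ks_j^2)$ and $w_j=w_{A_j}$. Set $w_{-1}=0$.
\item \emph{Dictionary.} Draw $Y_1,\dots,Y_m$ and set
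\[
\cZ=\{z:\ \|z\|_\infty\le1,\ \ |Y_i^Tz|\le\|Y_i\|\ \text{ for all }i\}.
\]
\item \emph{Thresholding.} Draw $G_1,\dots,G_m$. For $0\le j\le J$ set
\[
v_j=\frac1m\sum_{i=1}^mG_i\big(w_j(G_i)-w_{j-1}(G_i)\big),\qquad\sigma_j=C_0\ell\sqrt{s_j^{2-\alpha}/m}.
\]
\end{enumerate}
\textbf{Output:} $\hat g=\Pi_{\B}\big(\sum_{j=0}^J[v_j-\Pi_{\sigma_j\cZ}(v_j)]\big)$.
\end{algorithm}

\begin{theorem}[gradient estimation]\label{thm:est}
Algorithm~\ref{alg} runs in polynomial time and uses at most $(\log_2n+3)m$ samples. For every law in $\cP_\alpha$ it satisfies
\begin{equation}\label{mse}
\E\|\hat g-g\|^2\lesssim(N/m)^{2/p}
\end{equation}
with each of the following pairs that applies:
\begin{equation}\label{pairs}
(N,p)=\begin{cases}(n,\ q)&\text{if }2/3\le\alpha<2,\\
\big(n,\ \tfrac{2\alpha}{2\alpha-1}\big)&\text{if }1/2<\alpha<2/3,\\
(n^{q/2-1},\ q)&\text{if }0<\alpha<2/3.\end{cases}
\end{equation}
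For every $\alpha\in(0,2)$ there is also an exponential-time estimator $\hat g\in\B$ that uses $m$ samples and satisfies \eqref{mse} with $(N,p)=(n,q)$.
\end{theorem}

\begin{remark}
At level $s$, thresholding replaces the squared error $(n/m)s^{2-\alpha}$ by $\sqrt{n/m}\,s^{1-3\alpha/2}$ whenever the latter is smaller. For $\alpha\ge2/3$ this does not grow with $s$, so raising the clipping level is essentially free. The squared bias left at the top level is of order $S^{1-2\alpha}$ at most, which tends to zero uniformly in $n$ when $\alpha>1/2$. This explains the two thresholds.
\end{remark}

\section{Complexity of Stochastic First-Order Methods}\label{sec:cx}

\subsection{Upper Bounds for Convex and Nonconvex Problems}

We run the stochastic proximal gradient method
\begin{equation}\label{spgm}
x^{t+1}=\mathrm{prox}_{\eta_th}(x^t-\eta_t\tilde g^t),\qquad t=0,\dots,T-1,\qquad x^0\in\mathrm{dom}\,h.
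\end{equation}
For nonconvex problems, $\tilde g^t$ is the estimate of $\nabla f(x^t)$ from Theorem~\ref{thm:est}, and the output is drawn uniformly from $x^1,\dots,x^T$. For convex problems, the output is the average of these points, and we use the multilevel estimate (cf.\ \cite{bg,asi})
\begin{equation}\label{mlmc}
\tilde g^t=\hat g_0+\sum_{k=1}^{k_*}2^kB_k(\hat g_k-\hat g'_{k-1}).
\end{equation}
Here $\hat g_k$ and $\hat g_k'$ are estimates at $x^t$ with batch size $2^k\lceil N\rceil$, and $B_k\sim\mathrm{Bernoulli}(2^{-k})$. All of these are independent given $x^t$, and a difference is computed only when $B_k=1$. The parameters are specified in the proof in Section~\ref{pf:cx}.

\begin{theorem}\label{thm:opt}
Suppose that Assumption~\ref{asp} holds, let $\epsilon\in(0,1)$, and let $(N,p)$ be as in \eqref{pairs}. In polynomial time, method \eqref{spgm} finds
\begin{enumerate}[(i)]
\item an $\epsilon$-stochastic optimal solution with $\tO(N\epsilon^{-p})$ calls, if $f$ is convex;
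\item an $\epsilon$-stochastic optimal solution with $\tO(N\epsilon^{-p/2})$ calls, if $f$ is $\mu_f$-strongly convex;
\item an $\epsilon$-stochastic stationary point with $\tO(N\epsilon^{-p-2})$ calls, if $\nabla f$ is $L_f$-Lipschitz.
\end{enumerate}
The hidden constants depend only on $\alpha$ and, respectively, on $D_h$, on $\mu_f$, and on $L_f(F(x^0)-F^*)$. With no limit on running time, the same statements hold with $(N,p)=(n,q)$ for every $\alpha\in(0,2)$.
\end{theorem}

\begin{remark}
For $\alpha\ge2/3$, all three bounds keep the exponent of $\epsilon$ from \cite{he} and replace $n^{1/2+1/\alpha}$ by $n$. For $\alpha<2/3$, the last pair in \eqref{pairs} keeps that exponent and saves a factor of $n$.
\end{remark}

\subsection{Statistical and Computational Lower Bounds}

The next theorem shows that (i) and (ii) with $(N,p)=(n,q)$ are optimal up to logarithmic factors. Both theorems of this subsection are proved in Section~\ref{pf:cx}.

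\begin{theorem}[all algorithms]\label{thm:info}
Let $\alpha\in(0,2)$, $\epsilon\le1/9$, and let $h$ be the indicator function of $\B$. An algorithm that finds an $\epsilon$-stochastic optimal solution under Assumption~\ref{asp} needs, in the worst case, at least $cn\epsilon^{-q}$ calls for linear $f$. It needs at least $cn\epsilon^{-q/2}$ calls for quadratic $f$ with Hessian $I/2$.
\end{theorem}

For the computational bound, consider a law $P_0$ and laws $P_\theta$ indexed by unit vectors $\theta$. Let $\E_0$ refer to $m$ independent samples from $P_0$. Let $\E_1$ refer to $m$ independent samples from $P_\theta$, for one uniformly random $\theta$. Define
\[
\mathrm{Adv}(m,D)=\sup_\Psi\frac{|\E_1\Psi-\E_0\Psi|}{\sqrt{\mathrm{Var}_0\Psi}},
\]
where $\Psi$ ranges over nonconstant polynomials of degree at most $D$ in the $mn$ sample coordinates.

\begin{theorem}[low-degree polynomials]\label{thm:ld}
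Let $r\ge2$ be an integer and $\alpha\in[1/r,1)$. There are $c,C>0$, depending only on $(\alpha,r)$, with the following property. If $K\ge1$ and $0<\epsilon\le cK^{1-r\alpha}$, then there exist $P_0\in\cP_\alpha$ with center $0$ and $P_\theta\in\cP_\alpha$ with centers $\epsilon\theta$ such that
\[
\mathrm{Adv}(m,D)\le CK^2/\sqrt n\qquad\text{for all } m\le c(K/\epsilon)^q\text{ and } D\le cn/K^4.
\]
On the other hand, suppose an algorithm finds $(\epsilon/20)$-stochastic optimal solutions for linear objectives over $\B$ under Assumption~\ref{asp}, using $m$ calls. Then, with polynomial overhead, it yields a test between the two hypotheses that uses $m+\cO(\epsilon^{-q})$ samples and errs with probability at most $1/5$ under each.
\end{theorem}

\begin{remark}\label{rem:ld}
Fix a small $\eta>0$. In both cases below, $\mathrm{Adv}(m,D)\to0$ for some $D=n^{\Omega(1)}$.

(i) For $1/2<\alpha<2/3$, take $r=2$, $K=(c/\epsilon)^{1/(2\alpha-1)}$ and $n=\lceil K^{4+\eta}\rceil$, with $\epsilon\to0$. The theorem allows $m\asymp K^{4+2\alpha}\asymp n^{4/(4+\eta)}\epsilon^{-2\alpha/(2\alpha-1)}$. For any $p<2\alpha/(2\alpha-1)$ and small enough $\eta$, this exceeds $\tO(n\epsilon^{-p})$.

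(ii) For $\alpha\le1/2$, take $r=\lfloor1/\alpha\rfloor$ and apply the theorem to $\cP_{1/r}\subseteq\cP_\alpha$, with constant $\epsilon$ and $K=n^{1/4-\eta}$. It allows $m\asymp n^{(2r+1)(1/4-\eta)}$, although $\tO(n)$ calls suffice in exponential time.

Theorem~\ref{thm:ld} is an unconditional statement about polynomials. Such statements are standard evidence against all polynomial-time algorithms \cite{kwb}, but they do not prove it, and general forms of that implication have counterexamples \cite{bhjk}. We leave open the exact power of $n$ for $\alpha\le1/2$, and we prove no lower bound for Theorem~\ref{thm:opt}(iii).
\end{remark}

\section{Proof of the Main Results}\label{sec:pf}

\subsection{Proof of the Main Results in Section \ref{sec:not}}\label{pf:not}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:tails}}]
Here $C$ may depend on $(\alpha,\Lambda,\tau_0,U)$. After enlarging $\Lambda$, both tail bounds hold for all $\tau>0$. Write $\omega=tv$ with $t>0$ and $\|v\|=1$. Since $\alpha<2$, the first bound gives $\E[1-\cos t\zeta]\le\E\min\{2,t^2\zeta^2\}\le Ct^\alpha$.

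Let $O(\tau)=\PP(\zeta>\tau)-\PP(\zeta<-\tau)$. This function is integrable on $(0,\infty)$, and $\int_0^RO=\E[\zeta\mathbf 1_{\{|\zeta|\le R\}}]+RO(R)\to0$. Letting $R\to\infty$ in the identity $\E\sin(t\Pi_{[-R,R]}\zeta)=\int_0^Rt\cos(t\tau)O(\tau)\,\mathrm d\tau$ gives
\[
|\E\sin t\zeta|=\Big|\int_0^\infty t(\cos t\tau-1)O(\tau)\,\mathrm d\tau\Big|\le Ct^{1+\alpha}.
\]
Put $a=\omega^Tg$, so that $|a|\le Ut$. We have $1-\cos(a+t\zeta)\le2(1-\cos a)+2(1-\cos t\zeta)$ and
\[
\E\sin(a+t\zeta)-a=(\sin a-a)-\sin a\;\E[1-\cos t\zeta]+\cos a\;\E\sin t\zeta .
\]
With \eqref{elem}, these give \eqref{tail} and \eqref{sym} with $C$ in place of $2$. Dividing $G$ by $\kappa$ multiplies the two constants by $\kappa^{-\alpha}$ and $\kappa^{-1-\alpha}$, so a large $\kappa\ge U$ suffices.
\end{proof}

\subsection{Proof of the Main Results in Section \ref{sec:bv}}\label{pf:bv}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fixed}}]
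In each law below, any unassigned mass is placed at $0$. For $y\ne0$, the law with mass $\frac12\min\{1,\|y\|^{-\alpha}\}$ at each of $\pm y$ belongs to $\cP_\alpha$. Hence $V<\infty$ forces $\Phi$ to be locally bounded. Replace $\Phi(y)$ by the average of $U^T\Phi(Uy)$ over orthogonal matrices $U$. By Jensen's inequality this preserves both hypotheses. Now $\Phi(0)=0$ and $\Phi(y)=\psi(\|y\|)y$ for a scalar function $\psi$. A point mass at a unit vector shows that $|\psi(1)-1|\le\epsilon$.

Fix a unit vector $\theta$, and let $W$ be uniform on the unit sphere of $\theta^\perp$. For $a\ge1$ put $\pi=\frac12\min\{a^{-\alpha},(\sqrt n/a)^{1+\alpha}\}$. Let $G=a\theta$ with probability $\pi$, and $G=a(W-\theta)$ with probability $\pi$. By \eqref{elem} and $2(n-1)\ge n$,
\begin{align*}
\E[1-\cos\omega^TG]&\le2\pi\min\{2,a^2\|\omega\|^2\}\le2\|\omega\|^\alpha,\\
|\E\sin\omega^TG|&=\pi|\sin(a\omega^T\theta)|\,\E[1-\cos(a\omega^TW)]\le\pi\min\{2,a^2\|\omega\|^2/n\}\le2\|\omega\|^{1+\alpha}.
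\end{align*}
So this law belongs to $\cP_\alpha$ with center $0$. Since $\E\Phi(G)=\pi a(\psi(a)-\psi(\sqrt2a))\theta$, we obtain
\[
|\psi(a)-\psi(\sqrt2a)|\le2\epsilon\big(a^{\alpha-1}+a^\alpha n^{-(1+\alpha)/2}\big).
\]
Let $R$ be the largest power of $\sqrt2$ with $R^\alpha\le c_1n^{(1+\alpha)/2}/\epsilon$, and sum over $a=1,\sqrt2,\dots,R/\sqrt2$. The second terms contribute at most $Cc_1$. The first terms contribute at most $C\epsilon$ if $\alpha<1$, and at most $C\epsilon\ln(n/\epsilon)$ if $\alpha=1$. Choosing $c_1$ and then $c$ small gives $\psi(R)\ge1/2$ and $R\ge\sqrt n$.

Finally, spread mass $(\sqrt n/R)^\alpha$ uniformly over the sphere of radius $R$. By \eqref{elem} this symmetric law belongs to $\cP_\alpha$. Therefore $V\ge\frac n4(R/\sqrt n)^{2-\alpha}\ge cn(\sqrt n/\epsilon)^{(2-\alpha)/\alpha}$, which is the claim.
\end{proof}

The next lemma transfers Definition~\ref{def:class} to clipped samples.

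\begin{lemma}\label{lem:gauss}
For every law in $\cP_\alpha$, every $A\succeq0$ and every $\omega\in\R^n$,
\[
\E[1-w_A(G)]\le2(\tr A)^{\alpha/2},\qquad\big|\E[\sin(\omega^TG)w_A(G)]-\omega^Tg\big|\le C\big(\|\omega\|+\sqrt{\tr A}\big)^{1+\alpha}.
\]
\end{lemma}

\begin{proof}
For $W\sim\mathcal N(0,A)$ we have $w_A(y)=\E\cos(W^Ty)$ and $\sin(\omega^Ty)w_A(y)=\E\sin((\omega+W)^Ty)$. Apply \eqref{tail} at $W$ and \eqref{sym} at $\omega+W$. Then average over $W$, using $\E\|W\|^2=\tr A$ and $\E\|W\|^4\le3(\tr A)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sparse}}]
Write $w=w_A$ and $\beta=\E[Gw(G)]-g$. Since $A\succ0$, the map $y\mapsto yw(y)$ is bounded. Fix an odd, smooth, compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$. By Fourier inversion, $\psi(t)=\int\sin(\lambda t)\kappa(\lambda)\,\mathrm d\lambda$ for a Schwartz function $\kappa$, and $\int\lambda\kappa(\lambda)\,\mathrm d\lambda=\psi'(0)=1$.

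Let $z\ne0$ and $\tau\ge s\|z\|$. Apply Lemma~\ref{lem:gauss} with $\omega=\lambda z/\tau$ and integrate against $\tau\kappa(\lambda)$. This gives
\[
\big|\E[\tau\psi(z^TG/\tau)w(G)]-z^Tg\big|\le a\tau,\qquad a:=Cs^{-1-\alpha}.
\]
The function $t-\psi(t)$ is Lipschitz and vanishes on $[-1,1]$. Hence $|t-\tau\psi(t/\tau)|\le C_1(|t|-\tau)_+$ for a constant $C_1$. Using both bounds with $\tau+s\|z\|$ in place of $\tau$, we get
\begin{equation}\label{dual}
z^T\beta\le as\|z\|+a\tau+C_1\E\big[w(G)(|z^TG|-\tau)_+\big]\qquad\forall\tau\ge0.
\end{equation}

Consider the convex set $\mathcal H=\{\E[Gu(G)]:|u|\le C_1w,\ \E|u(G)|\le a\}$. Given $z$, let $\tau\ge0$ be the smallest number with $C_1\E[w(G)\mathbf 1_{\{|z^TG|>\tau\}}]\le a$, and put
\[
u(y)=C_1w(y)\,\mathrm{sgn}(z^Ty)\big(\mathbf 1_{\{|z^Ty|>\tau\}}+\vartheta\mathbf 1_{\{|z^Ty|=\tau\}}\big).
\]
If $\tau>0$, minimality lets us choose $\vartheta\in[0,1]$ with $\E|u(G)|=a$. If $\tau=0$, take $\vartheta=0$. In both cases $\E[Gu(G)]\in\mathcal H$, and $z^T\E[Gu(G)]$ equals the sum of the last two terms of \eqref{dual}. Thus
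\[
z^T\beta\le as\|z\|+\sup_{y\in\mathcal H}z^Ty\qquad\forall z\in\R^n.
\]
By separation, $\mathrm{dist}(\beta,\mathcal H)\le as$. Any point of $\mathcal H$ within distance $2as$ of $\beta$ gives the decomposition.
\end{proof}

We next analyze Step 1 of Algorithm~\ref{alg}. We use the following consequence of the matrix Bernstein inequality \cite{tropp}. Take $m$ i.i.d.\ positive semidefinite matrices of size at most $n$, with norm at most $B\ge1$ and mean at most $I$. Their average is within $1/2$ of the mean in norm, except with probability $2ne^{-cm/B}$.

\begin{lemma}\label{lem:ell}
For each $0\le j\le J$, with probability at least $1-m^{-2}$ the matrix $A_j$ satisfies
\[
\E_G[GG^Tw_j(G)]\preceq29\ell s_j^{2-\alpha}I.
\]
Moreover, $A_j\succeq I/(ns_j^2)$ and $\tr A_j\le\ell/s_j^2$ always hold.
\end{lemma}

\begin{proof}
The last two claims follow from $P_0=I$ and $\bar k+1\le\ell$. Put $s=s_j$ and $\lambda=s^{2-\alpha}$. Condition on $V_k$, regard all matrices as acting on $V_k$, and let $M_k=\E\widehat M_k$.

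With $t=\|P_kG\|^2/(2n_ks^2)$, a summand of $\widehat M_k$ has trace $2n_ks^2te^{-t}\le ns^2$. Since $te^{-t}\le1-e^{-t}$, Lemma~\ref{lem:gauss} with $A=P_k/(n_ks^2)$ gives $\tr M_k\le4n_k\lambda$. Conjugate the summands by $(M_k+\lambda I)^{-1/2}$ and apply the matrix inequality with $B=ns^\alpha$. Because $m\ge C_0\ell ns^\alpha$, with probability at least $1-m^{-3}$ we have
\[
-\tfrac12(M_k+\lambda I)\preceq\widehat M_k-M_k\preceq\tfrac12(M_k+\lambda I).
\]
It follows that $\tr\widehat M_k\le7n_k\lambda$ and $M_k\preceq2\widehat M_k+\lambda I$.

On $U_k=V_k\cap V_{k+1}^\perp$, the eigenvalues of $\widehat M_k$ are at most $\tr\widehat M_k/(n_{k+1}+1)\le14\lambda$. Since $w_j(G)\le e^{-t}$, for $v\in U_k$ we get
\[
\E_G[(v^TG)^2w_j(G)]\le v^TM_kv\le29\lambda\|v\|^2.
\]
The space $\R^n$ is the orthogonal sum of $U_0,\dots,U_{\bar k}$. A union bound over $k$ and the Cauchy--Schwarz inequality finish the proof.
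\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
The algorithm draws $\bar k+3$ batches. As $J\le\ell/\alpha$, it performs $\cO(\ell^2)$ eigendecompositions and $\cO(\ell)$ projections onto a polytope with $2(n+m)$ constraints.

Put $\nu=n/m$. If no admissible $S$ exists, then $1\lesssim\nu$, and \eqref{mse} holds because $N\ge n$. Otherwise $\nu S^\alpha\le1$. Since $\|\hat g-g\|\le2$, we may discard events of probability $\lesssim m^{-2}$. We thus condition on matrices $A_0,\dots,A_J$ that satisfy Lemma~\ref{lem:ell}. Let $\mu_j=\E[Gw_j(G)]$, with $\mu_{-1}=0$.

\emph{Step 1: the bias at each level.} Theorem~\ref{thm:sparse} with $s=s_j/\sqrt\ell$ gives $\mu_j-g=b_j+\E[Gu_j(G)]$, where
\[
\|b_j\|\lesssim s_j^{-\alpha},\qquad\E|u_j(G)|\lesssim s_j^{-1-\alpha},\qquad|u_j(y)|\le Cw_j(y)\le Ce^{-\|y\|^2/(2ns_j^2)}.
\]
Let $t=\|y\|/(s_j\sqrt n)$ and $k\in\{1,2\}$. Where $t^2\ge12\ln(2s_j)$, we have $t^k|u_j(y)|\le Ce^{-t^2/4}\le Cs_j^{-3}$. Elsewhere $t\lesssim1$. Hence
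\begin{equation}\label{mom}
\E\big[\|G\|^k|u_j(G)|\big]\lesssim(s_j\sqrt n)^ks_j^{-1-\alpha},\qquad k=1,2.
\end{equation}
For a unit vector $v$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:ell} give
\[
\big(\E[v^TGu_J(G)]\big)^2\le C\,\E|u_J(G)|\;\E[(v^TG)^2w_J(G)]\lesssim S^{1-2\alpha}.
\]
Together with \eqref{mom} for $k=1$, this yields
\begin{equation}\label{top}
\|\mu_J-g\|^2\lesssim S^{-2\alpha}\min\{S,n\}.
\end{equation}

\emph{Step 2: the sampling noise lies in $\sigma_j\cZ$.} Let $d_j=\mu_j-\mu_{j-1}=\E v_j$ and $z_j=v_j-d_j$. For a fixed unit vector $v$, the variable $v^TG\,(w_j-w_{j-1})(G)$ is bounded by $s_j\sqrt n$. By Lemma~\ref{lem:ell}, its second moment is at most $58\ell s_j^{2-\alpha}$. Bernstein's inequality gives
\[
\PP(|v^Tz_j|>\sigma_j)\le2\exp\Big(-c\min\Big\{C_0^2\ell,\ C_0\ell\sqrt{m/(ns_j^\alpha)}\Big\}\Big)\le m^{-3}.
\]
The set $\cZ$ is defined by at most $n+m\le2m$ unit vectors, which are independent of $G_1,\dots,G_m$. So the event $\mathcal E=\{z_j\in\sigma_j\cZ\text{ for all }j\}$ fails with probability $\lesssim m^{-2}$.

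\emph{Step 3: the error after thresholding.} Let $\hat d_j=v_j-\Pi_{\sigma_j\cZ}(v_j)$ and $e_j=d_j-\hat d_j=\Pi_{\sigma_j\cZ}(v_j)-z_j$. On $\mathcal E$ we have $e_j\in2\sigma_j\cZ$, and so
\begin{equation}\label{err1}
\|e_j\|^2\le4n\sigma_j^2\lesssim\nu s_j^{2-\alpha}.
\end{equation}
The optimality condition of the projection, tested at $z_j$, reads $\hat d_j^Te_j\ge0$. Equivalently, $\|e_j\|^2\le d_j^Te_j$.

For $j\ge1$, write $b=b_j-b_{j-1}$ and $u=u_j-u_{j-1}$. Then
\[
d_j=b+\frac1m\sum_{i=1}^mY_iu(Y_i)+\rho,\qquad\rho:=\E[Gu(G)]-\frac1m\sum_{i=1}^mY_iu(Y_i).
\]
Since $|u|\le C$, \eqref{mom} gives $\E\|\rho\|^2\le m^{-1}\E[\|G\|^2u(G)^2]\lesssim\nu s_j^{1-\alpha}$. On $\mathcal E$ we have $\|e_j\|\le2\sigma_j\sqrt n$ and $|Y_i^Te_j|\le2\sigma_j\|Y_i\|$. Using also $\rho^Te_j\le(\|\rho\|^2+\|e_j\|^2)/2$, we obtain
\[
\|e_j\|^2\le\|\rho\|^2+4\sigma_j\sqrt n\|b\|+\frac{4\sigma_j}m\sum_{i=1}^m\|Y_i\|\,|u(Y_i)|.
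\]
Take expectations and use \eqref{mom} and $\nu s_j^\alpha\le1$. This gives
\begin{equation}\label{err2}
\E[\|e_j\|^2\mathbf 1_{\mathcal E}]\lesssim\nu s_j^{1-\alpha}+\sigma_j\sqrt n\,s_j^{-\alpha}\lesssim R(s_j),\qquad R(s):=\sqrt\nu\,s^{1-3\alpha/2}.
\end{equation}
For $j=0$ the same bound follows from \eqref{err1}.

\emph{Step 4: summing over levels.} Let $S_1=\nu^{-1/\alpha}$, $S_2=(nm)^{1/(2+\alpha)}$ and $\bar S=\min\{S_1,S_2\}$. The choice of $S$ gives $S\le\bar S\lesssim S$. Direct computation shows
\begin{equation}\label{RS}
R(S_1)=S_1^{1-2\alpha}=\nu^{(2\alpha-1)/\alpha},\qquad R(S_2)=nS_2^{-2\alpha}=(n^{q/2-1}/m)^{2/q}.
\end{equation}
So the right-hand side of \eqref{top} is $\lesssim R(\bar S)$. We have $\sum_j\hat d_j-g=(\mu_J-g)-\sum_je_j$, and projection onto $\B$ does not increase the distance to $g$. Since $J\lesssim1$, \eqref{err1} and \eqref{err2} yield
\[
\E\|\hat g-g\|^2\lesssim R(\bar S)+\max_{1\le s\le\bar S}\min\{\nu s^{2-\alpha},R(s)\}.
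\]
If $\alpha<2/3$, then $R$ is increasing and the bound is $\lesssim\min\{R(S_1),R(S_2)\}$. By \eqref{RS}, this proves the last two cases of \eqref{pairs}. If $\alpha\ge2/3$, then $R$ is nonincreasing. At $s_*=\nu^{-1/(2+\alpha)}\le\bar S$ we have $\nu s_*^{2-\alpha}=R(s_*)=\nu^{2/q}$. Both terms of the bound are then at most $\nu^{2/q}$, which proves the first case.

\emph{Step 5: the exponential-time estimator.} We combine one-dimensional estimates over many directions, in the spirit of \cite{lm}. We may assume $m\ge n$. Let $\tau=\nu^{-1/(2+\alpha)}$, and take a $1/2$-net of the unit sphere with at most $5^n$ points. For $v$ in the net, let $y_v=m^{-1}\sum_i\tau\sin(v^TG_i/\tau)$. The summands are bounded by $\tau$. They have bias at most $2\tau^{-\alpha}$ by \eqref{sym}, and second moment at most $4\tau^{2-\alpha}$ by \eqref{tail}. By Bernstein's inequality, with probability at least $1-m^{-2}$,
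\[
\max_v|y_v-v^Tg|\lesssim\tau^{-\alpha}+\sqrt{\nu\tau^{2-\alpha}}+\nu\tau\lesssim\nu^{1/q}.
\]
A minimizer $\hat g$ of $\max_v|y_v-v^Tz|$ over $z\in\B$ satisfies $\|\hat g-g\|\le4\max_v|y_v-v^Tg|$.
\end{proof}

\subsection{Proof of the Main Results in Section \ref{sec:cx}}\label{pf:cx}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:opt}}]
The argument uses only \eqref{mse}, $\hat g\in\B$ and $p>2$, so it covers both estimators. Given $x^t$, the estimate \eqref{mlmc} has mean $\E\hat g_{k_*}$. By independence and \eqref{mse}, with logarithms taken at the largest batch size,
\[
\|\E\tilde g^t-\nabla f(x^t)\|\lesssim2^{-k_*/p},\qquad\E\|\tilde g^t\|^2\le2+\sum_{k=1}^{k_*}2^k\E\|\hat g_k-\hat g'_{k-1}\|^2\lesssim2^{k_*(1-2/p)}.
\]
For each target $\beta$ below, we can therefore choose $2^{k_*}=\tO(\beta^{-p})$ so that the bias is at most $\beta$ and $1+\E\|\tilde g^t\|^2\le V=\tO(\beta^{2-p})$. An iteration uses $\tO(N)$ calls in expectation.

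Let $f$ be convex with modulus $\mu_f\ge0$, and let $x^*$ minimize $F$. Write $\Delta=x^{t+1}-x^t$ and $r_t=\|x^t-x^*\|^2$. The optimality condition of \eqref{spgm} and the bound $\|\nabla f\|\le1$ on $\mathrm{dom}\,h$ give
\begin{align*}
h(x^{t+1})-h(x^*)&\le(\tilde g^t)^T(x^*-x^{t+1})+(r_t-r_{t+1}-\|\Delta\|^2)/(2\eta_t),\\
f(x^{t+1})-f(x^*)&\le\nabla f(x^t)^T(x^t-x^*)-\mu_fr_t/2+\|\Delta\|.
\end{align*}
Add these and use $(1+\|\tilde g^t\|)\|\Delta\|-\|\Delta\|^2/(2\eta_t)\le\eta_t(1+\|\tilde g^t\|^2)$. We obtain
\[
\E[F(x^{t+1})-F^*]\le\E\Big[\beta\sqrt{r_t}-\frac{\mu_f}2r_t+\frac{r_t-r_{t+1}}{2\eta_t}\Big]+\eta_tV.
\]

For (i), take $\beta=\epsilon/(4D_h)$ and $\eta_t=D_h/\sqrt{2VT}$. The averaged iterate has expected gap at most $\epsilon/4+D_h\sqrt{2V/T}$. This is at most $\epsilon/2$ for some $T=\tO(\epsilon^{-p})$.

For (ii), take $\beta^2=\mu_f\epsilon/4$ and $\eta_t=2/(\mu_f(t+1))$, and use $\beta\sqrt{r_t}\le\mu_fr_t/4+\beta^2/\mu_f$. The terms in $r_t$ telescope, and the expected gap is at most $\epsilon/4+2V(1+\ln T)/(\mu_fT)$. This is at most $\epsilon/2$ for some $T=\tO(\epsilon^{-p/2})$.

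In both cases the number of calls depends only on the Bernoulli variables. Draw all of them in advance, conditioned on this number being at most twice its mean. That event has probability at least $1/2$ and the gap is nonnegative, so the expected gap at most doubles. The method then never uses more than $\tO(NT)$ calls.

For (iii), take $\eta_t=1/L_f$ and let $e=\tilde g^t-\nabla f(x^t)$. The descent inequality for $f$ and the optimality condition of \eqref{spgm} give
\[
F(x^{t+1})\le F(x^t)+\|e\|^2/L_f-L_f\|\Delta\|^2/4,\qquad\mathrm{dist}(0,\partial F(x^{t+1}))\le\|e\|+2L_f\|\Delta\|.
\]
Hence $\mathrm{dist}^2(0,\partial F(x^{t+1}))\le34\|e\|^2+32L_f(F(x^t)-F(x^{t+1}))$. A batch size $\tO(N\epsilon^{-p})$ ensures $\E\|e\|^2\le\epsilon^2/68$. Averaging over $T\ge64L_f(F(x^0)-F^*)/\epsilon^2$ iterations proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:info}}]
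We use Assouad's hypercube argument; see \cite{abrw} for related reductions. Let $\tau\ge1$ and $\pi=\tau^{-\alpha}$, and let $u$ be uniform on $\{\pm n^{-1/2}\}^n$. Let $G\sim\mathcal N(u,\tau^2I)$ with probability $\pi$, and $G=0$ otherwise. With $t=\omega^Tu$ and $a=\tau^2\|\omega\|^2$, we have
\[
1-e^{-a/2}\cos t\le\min\{2,a\},\qquad|e^{-a/2}\sin t-t|\le\|\omega\|\min\{2,a\}.
\]
By \eqref{elem}, the law of $G$ belongs to $\cP_\alpha$ with center $g=\pi u$.

Flipping one sign of $u$ changes this law by $2/(n\tau^{2+\alpha})$ in Kullback--Leibler divergence. Suppose $m\le n\pi^{-q}/4$. By Pinsker's inequality, the two laws of $m$ samples are within $1/2$ in total variation. The posterior mean $\bar u$ therefore satisfies $\E\bar u_i^2\le n^{-1/2}\E|\bar u_i|\le1/(2n)$ for each $i$, and so $\E\|\bar u\|^2\le1/2$.

For $f(x)=-g^Tx$, let the oracle return $-G$. Every output has expected gap at least $\pi(1-1/\sqrt2)>\pi/4$, and we take $\pi=4\epsilon$. For $f(x)=\|x-g\|^2/4$, let the oracle return $x$ or $-G$ with equal probability. This mixture belongs to $\cP_\alpha$ with center $\nabla f(x)$, and one sample of $G$ simulates a call. The expected gap is at least $\pi^2\E\|u-\bar u\|^2/4\ge\pi^2/8$, and we take $\pi=3\sqrt\epsilon$.
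\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ld}}]
We hide rare shifts along $\theta$ inside Gaussians of increasing scale. The negative shift at each scale cancels the positive shift at the next scale, which keeps the tails nearly symmetric. Within each scale but the last, the two shifts cancel in mean.

\emph{Construction.} Let $\gamma$ be the standard Gaussian law on $\R$, let $Z\sim\gamma$, and let $H_k$ be the orthonormal Hermite polynomials. Recall that $\E H_k(a+Z)=a^k/\sqrt{k!}$.

Fix a bounded random variable $X$ with $\E X=1$ and $\E X^k=0$ for odd $3\le k\le r$. To obtain one, add to the uniform density on $[-1,1]$ a small odd polynomial that is orthogonal to these powers but not to $x$, and rescale. For even $2\le k\le r$, fix a bounded even function $\varphi_k$ with $\int\varphi_kH_l\,\mathrm d\gamma=\mathbf 1_{\{k=l\}}$ for $0\le l\le r$. A suitable polynomial restricted to $[-1,1]$ has this property.

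Let $c_1$ be a small constant, and choose $c$ small relative to $c_1$. Let $J$ be the largest integer with $2^{J\alpha}\le K$. Put $\kappa=2^{1+\alpha}$, and for $0\le j\le J$ set
\[
s_j=2^j(c_1/\epsilon)^{1/\alpha},\qquad K_j=2^{j\alpha},\qquad\pi_j=c_1s_j^{-\alpha}.
\]
Then $\pi_0=\epsilon$ and $\sum_j\pi_j\le1$. Also $K_j^r/s_j\le(\epsilon K^{r\alpha-1}/c_1)^{1/\alpha}\le(c/c_1)^{1/\alpha}$, which is as small as we wish.

Let $\xi_j=K_jX$ with probability $1/s_j$. If $j<J$, let $\xi_j=-\kappa K_jX$ with probability $1/(\kappa s_j)$. Otherwise let $\xi_j=0$. Then $|\E\xi_j^k|\le(CK_j)^k/s_j$ for all $k\ge1$. With $Z$ independent of $\xi_j$, define
\[
Q_j=\mathrm{Law}(\xi_j+Z)-\sum_{2\le k\le r,\ k\text{ even}}\frac{\E\xi_j^k}{\sqrt{k!}}\,\varphi_k\gamma .
\]
This is a probability measure, because $\mathrm{Law}(\xi_j+Z)\ge\gamma/2$ and the correction is small and has total mass zero. Its coefficients $a_{jk}=\int H_k\,\mathrm dQ_j$ satisfy
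\begin{equation}\label{herm}
a_{j1}=\mathbf 1_{\{j=J\}}K_J/s_J,\qquad a_{jk}=0\ \ (2\le k\le r),\qquad|a_{jk}|\le(CK_j)^k/s_j\ \ (k>r).
\end{equation}
Under $P_\theta$, choose the label $j$ with probability $\pi_j$ and output $G=s_j(\zeta\theta+W)$. Here $\zeta\sim Q_j$, and $W$ is an independent standard Gaussian vector in $\theta^\perp$. With the remaining probability, output $0$. Define $P_0$ in the same way with $\gamma$ in place of every $Q_j$.

\emph{Membership in $\cP_\alpha$.} Under either law, the second moment matrix given the label $j$ is $s_j^2I$. Hence
\[
\E[1-\cos\omega^TG]\le\sum_j\pi_j\min\{2,s_j^2\|\omega\|^2\}\le Cc_1\|\omega\|^\alpha.
\]
The law $P_0$ is symmetric, so it satisfies \eqref{sym} with center $0$. For $P_\theta$, put
\[
t=\omega^T\theta,\qquad e_j=e^{-s_j^2\|\omega\|^2/2},\qquad y_j=(\pi_j/s_j)\,\E\sin(s_jK_jXt).
\]
The even corrections do not contribute to $\E\sin\omega^TG$. Since $s_{j+1}K_{j+1}=\kappa s_jK_j$ and $\pi_{j+1}/s_{j+1}=\pi_j/(\kappa s_j)$, we have
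\[
\E\sin\omega^TG=\sum_{j<J}e_j(y_j-y_{j+1})+e_Jy_J=e_0y_0+\sum_{j=1}^Jy_j(e_j-e_{j-1}).
\]
Because $\alpha<1$, the last sum has absolute value at most $c_1\sum_js_j^{-1-\alpha}\min\{1,s_j^2\|\omega\|^2\}\le Cc_1\|\omega\|^{1+\alpha}$. Because $X$ is bounded with mean one,
\[
|e_0y_0-\epsilon t|\le C\epsilon\|\omega\|\min\{1,s_0^2\|\omega\|^2\}\le Cc_1\|\omega\|^{1+\alpha}.
\]
For small $c_1$, both laws thus belong to $\cP_\alpha$ with the stated centers.

\emph{The advantage.} We follow the usual Hermite computation; see \cite{kwb,mw}. Allow the coefficients of $\Psi$ to depend on the labels of the samples, which can only increase the advantage. Given the label $j$, the vector $x=G/s_j$ is standard Gaussian under $P_0$. Its likelihood ratio under $P_\theta$ has the Hermite expansion $\sum_ka_{jk}H_k(\theta^Tx)$.

Let $\theta,\theta'$ be independent uniform unit vectors and $\rho=\theta^T\theta'$. Given them, $\E_x[H_k(\theta^Tx)H_l(\theta'^Tx)]=\mathbf 1_{\{k=l\}}\rho^k$. By the Cauchy--Schwarz inequality, the advantage is at most the norm of the components of degrees $1$ to $D$ of the averaged likelihood ratio. Therefore
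\[
\mathrm{Adv}(m,D)^2\le\sum_{d=1}^D\Gamma_d\,\E\rho^d,\quad\text{where}\quad\sum_{d\ge0}\Gamma_dz^d=\Big(1+\sum_{k\ge1}\lambda_kz^k\Big)^m,\quad\lambda_k=\sum_j\pi_ja_{jk}^2.
\]
For $k>r$, consecutive terms of the sequence $s_j^{-2-\alpha}K_j^{2k}$ have ratio $2^{2k\alpha-2-\alpha}\ge2^\alpha$. So \eqref{herm} gives $\lambda_k\le s_J^{-2-\alpha}(C_2K^2)^k$ for all $k\ge1$ and some constant $C_2$. Moreover, $s_J^{2+\alpha}=(c_1K_J/\epsilon)^q\ge m$.

Evaluating the power series at $z=1/(2C_2K^2)$ now gives $\Gamma_d\le e(2C_2K^2)^d$. The odd moments of $\rho$ vanish, and $\E\rho^{2i}\le(2i/n)^i$. For $D\le cn/K^4$ we conclude that
\[
\mathrm{Adv}(m,D)^2\le e\sum_{1\le i\le D/2}\Big(\frac{8C_2^2K^4i}n\Big)^i\le\frac{8eC_2^2K^4}n\sum_{i\ge1}i\,2^{1-i}\le\frac{CK^4}n.
\]

\emph{The reduction.} Run the optimization algorithm on $f(x)=-g^Tx$ over $\B$, answering each call with $-G$, and let $x$ be its output. Under $P_\theta$, Markov's inequality gives $g^Tx\ge\epsilon/2$ with probability at least $9/10$. Under $P_0$ we have $g^Tx=0$. Choose $\tau$ with $2\tau^{-\alpha}=\epsilon/16$, and average $\tau\sin(x^TG/\tau)$ over $\cO(\tau^{2-\alpha}/\epsilon^2)=\cO(\epsilon^{-q})$ new samples. By \eqref{tail}, \eqref{sym} and Chebyshev's inequality, this estimates $g^Tx$ within $\epsilon/8$ with probability at least $9/10$. Comparing the estimate with $\epsilon/4$ gives the test.
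\end{proof}

\end{document}
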